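\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\B}{\mathbb B}
\newcommand{\Om}{\Omega}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ph}{\varphi}
\newcommand{\eop}{\hfill$\square$\medskip}
\newcommand{\pf}{\noindent{\bf Proof.} }
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\core}{core}
\DeclareMathOperator{\inte}{int}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf SUPPORT FUNCTIONS OF CONVEX SET INTERSECTIONS\\ WITHOUT BOUNDEDNESS, CLOSEDNESS, OR COMPLETENESS}
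\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} We extend the exact formula for the support function of an intersection of two convex sets and determine how far its assumptions can be relaxed. The Attouch--Br\'ezis condition is shown to suffice for nonclosed sets in Fr\'echet spaces, provided that countably many closed convex pieces of the two sets generate their joint affine hull. The theorem has a version in general locally convex spaces, and its hypotheses come with converses. We also characterize the sets that can replace the bounded set under the difference interiority condition. Finally, every infinite-dimensional separable Banach space is shown to have a proper dense subspace in which the Attouch--Br\'ezis theorem remains true.}

\section{Introduction}

Much of convex calculus rests on one geometric formula. Two intersecting convex sets $\Om_1,\Om_2$ in a locally convex topological vector (LCTV) space $X$ satisfy the {\em exact intersection rule} if their support functions are related by
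\begin{equation}\label{rule}
\sigma_{\Om_1\cap\Om_2}(x^*)=\min\big\{\sigma_{\Om_1}(x_1^*)+\sigma_{\Om_2}(x_2^*)\;\big|\;x_1^*+x_2^*=x^*\big\}\quad\text{for all }x^*\in X^*.
\end{equation}
Mordukhovich, Nam, Rector, and Tran \cite{MNRT} derive from \eqref{rule} the calculus of normals, conjugates, subgradients, and coderivatives. Their central result, \cite[Theorem~3.6]{MNRT}, gives \eqref{rule} in each of three situations:
\begin{itemize}
\item[(A)] $0\in\inte(\Om_1-\Om_2)$ and $\Om_2$ is {\em bounded};
\item[(B)] one of the sets meets the {\em interior} of the other;
\item[(C)] $X$ is {\em Banach}, both sets are {\em closed}, and the Attouch--Br\'ezis condition \cite{AB} holds:
\end{itemize}
\begin{equation}\label{ab}
\R^+(\Om_1-\Om_2)\ \text{ is a closed linear subspace of }X.
\end{equation}

Case (C) is known in greater generality. Rodrigues and Simons \cite{RS} treat Fr\'echet spaces. In that setting Simons \cite{S1,S2} and Z\u alinescu \cite[Theorem~2.8.7]{Z} replace closedness by stability under convex series, or by being a projection of a set with such stability. These extensions still impose a completeness property on the whole of each set. For closed sets, \eqref{rule} is equivalent to the weak$^*$ closedness of $\epi\sigma_{\Om_1}+\epi\sigma_{\Om_2}$; see \cite{BW,BJ}. That criterion does not distinguish a set from its closure, and so it cannot decide the nonclosed case. Later work obtains calculus rules under polyhedrality \cite{CMNS}, or under core conditions with multipliers that may be discontinuous \cite{CMN,CT}. Wachsmuth \cite{W} discusses whether completeness and lower semicontinuity are necessary and gives an explicit counterexample in an incomplete space.

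Our aim is to strengthen all three cases and to locate their limits. In (C) we remove every regularity assumption on the sets themselves. It is enough that they {\em contain} countably many closed convex pieces that generate their joint affine hull. The pieces need not be dense in the sets, satisfy a qualification condition, or even meet. Metrizability is not needed either, so the result applies to spaces of test functions and distributions. In (A) and (B) we find the {\em necessary and sufficient} conditions on $\Om_2$ under which $\Om_1$ may be an arbitrary convex set. For a closed set $\Om_2$ in a Fr\'echet space the answer is a dichotomy: the only alternative to boundedness in (A) is that $\aff\Om_2$ have finite codimension. Lastly, we prove that completeness of a normed space is {\em not necessary} for (C).

Section~2 fixes the terminology, and Section~3 proves the main theorem. Section~4 contains the converse results. Section~5 passes from sets to functions, and Section~6 deals with incomplete normed spaces.

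All spaces are real, separated, and locally convex. The topological and algebraic duals of $X$ are $X^*$ and $X'$. We put $\R^+(\Om):=\{tx\,|\,t>0,\ x\in\Om\}$. The closed unit ball of a normed space is $\B$, and $\mathfrak c$ is the cardinality of the continuum. Spans, affine hulls, dimensions, and codimensions are algebraic.

\section{Basic Definitions and Preliminaries}

This section introduces the classes of sets and spaces that appear in our hypotheses. For a nonempty convex set $\Om\subset X$, the {\em support function} and the {\em algebraic barrier cone} are
\[
\sigma_\Om(x^*):=\sup_{x\in\Om}\la x^*,x\ra\quad(x^*\in X^*),\qquad b(\Om):=\Big\{m\in X'\;\Big|\;\sup_{x\in\Om}m(x)<\infty\Big\}.
\]
The relation $0\in\core\Om$ means that $\R^+(\Om)=X$.

\begin{Definition}{\bf(barrier properties).}
A nonempty convex set $\Om$ is {\sc barrier continuous} if $b(\Om)\subset X^*$. It is {\sc barrier stable} if
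\[
m+x^*\in b(\Om)\quad\text{whenever }m\in b(\Om)\setminus X^*\text{ and }x^*\in X^*.
\]
\end{Definition}

Sets with nonempty interior are barrier continuous. Bounded sets and barrier continuous sets are barrier stable.

We use De Wilde's webs \cite{DW} in the form given in \cite[Chapter~24]{MV}. A space $E$ is {\em webbed} if it has absolutely convex subsets $A_{n_1\dots n_k}$, indexed by finite sequences of natural numbers, such that
\[
E=\bigcup_nA_n,\qquad A_{n_1\dots n_k}=\bigcup_nA_{n_1\dots n_kn},
\]
and such that for each sequence $(n_k)$ there are $\lambda_k\in(0,1]$ for which $\sum_k\lambda_kx_k$ converges whenever $x_k\in A_{n_1\dots n_k}$. Fr\'echet spaces are webbed, and the class is stable under closed subspaces, countable products, and separated countable inductive limits. It contains the spaces $\mathcal D(U)$ and $\mathcal D'(U)$ of test functions and distributions on an open set $U\subset\R^n$.

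A set $C$ is {\em ideally convex} if it contains the sum of every convergent series $\sum_kt_kx_k$ in which $(x_k)$ is a bounded sequence in $C$, $t_k\ge0$, and $\sum_kt_k=1$. Every sequentially closed convex set is ideally convex.

\begin{Definition}{\bf(webbed sets).}
A nonempty set $W\subset X$ is {\sc webbed} if $W=T(C)$ for some webbed space $E$, some ideally convex set $C\subset E$, and some continuous linear operator $T\colon E\to X$.
\end{Definition}

Nonempty closed convex subsets of webbed spaces are webbed, as are points and closed segments in any space. So are the {\em li-convex} subsets of a Fr\'echet space $X$ used in \cite{Z}, which are the projections of ideally convex subsets of $X\times Y$ with $Y$ Fr\'echet. Finite products, finite sums, and continuous linear images of webbed sets are webbed. A nonempty intersection of a webbed set with a closed convex set $K$ is webbed, because $T(C)\cap K=T(C\cap T^{-1}(K))$.

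\begin{Definition}{\bf(weakly ultrabornological spaces).}\label{wub}
A space $L$ is {\sc weakly ultrabornological} if a functional $\ph\in L'$ is continuous as soon as $\ph\circ S$ is continuous for every continuous linear operator $S$ from a Banach space into $L$.
\end{Definition}

Ultrabornological spaces, that is, inductive limits of Banach spaces, clearly have this property. They include Fr\'echet spaces, $\mathcal D(U)$, and $\mathcal D'(U)$. Subspaces always carry the induced topology.

\section{Automatic Continuity and Supports to Set Intersections}

We construct a multiplier algebraically and then prove that it is continuous. The first step is a standard use of the Hahn--Banach theorem; cf.\ \cite{CT,R}. Its short proof is included.

\begin{Lemma}{\bf(algebraic multipliers).}\label{alg}
Let $\Om_1,\Om_2\subset X$ be convex sets such that $L:=\R^+(\Om_1-\Om_2)$ is a linear subspace. If $\alpha:=\sigma_{\Om_1\cap\Om_2}(x^*)<\infty$, then there is $\ell\in X'$ with
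\begin{equation}\label{mult}
\ell(u-v)\le\alpha-\la x^*,v\ra\quad\text{for all }u\in\Om_1,\ v\in\Om_2.
\end{equation}
\end{Lemma}
\pf The convex cone
\[
K:=\R^+\big(\{(u-v,\alpha-\la x^*,v\ra)\,|\,u\in\Om_1,\ v\in\Om_2\}\big)\subset L\times\R
\]
projects onto $L$, and $(0,r)\in K$ implies $r\ge0$. Put $p(z):=\inf\{r\,|\,(z,r)\in K\}$ for $z\in L$. Choosing $(-z,r')\in K$, we get $p(z)\ge-r'$. Thus $p$ is finite and sublinear. Take a linear functional $\ell\le p$ on $L$ and extend it linearly to $X$. \eop

The next lemma is the main tool. It combines the argument of Klee's theorem on the continuity of positive functionals (see \cite[V.5.5]{Sch}) with the successive approximations of De Wilde's closed graph theorem \cite{DW}. Only {\em one-sided} bounds are assumed, since these are all that \eqref{mult} provides.

\begin{Lemma}{\bf(automatic continuity from one-sided bounds).}\label{auto}
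Let $W_1,W_2,\ldots$ be webbed subsets of $X$, and let $\ell\in X'$ be bounded above on each of them. Let $S$ be a continuous linear operator from a Banach space $Z$ into $X$ with $S(Z)\subset\spn\bigcup_jW_j$. Then $\ell\circ S$ is continuous.
\end{Lemma}
\pf {\em Step~1: reduction to one set.} Pick $w_j\in W_j$ and put
\[
V_n:=\sum_{j\le n}\big((W_j-w_j)+[0,w_j]\big).
\]
These sets are webbed, increase with $n$, and contain $0$. The functional $\ell$ is bounded above on each of them, and $\spn\bigcup_jW_j=\bigcup_nn(V_n-V_n)$. By Baire's theorem, $S^{-1}(V-V)$ is nonmeager in $Z$ for some $V=nV_n$.

Write $V=T_0(C_0)$, where $C_0$ is ideally convex in a webbed space $E_0$. After translating $C_0$ by an element of $\ker T_0$, we have $0\in C_0$. Set $E:=E_0\times E_0$, $C:=C_0\times C_0$, $\beta:=\sup_V\ell$, and
\[
T(a,b):=T_0a-T_0b,\qquad h(a,b):=-\ell(T_0a)-\ell(T_0b).
\]
Then $T(C)=V-V$ and $h\in E'$. For $(a,b)\in C$, the number $\ell(T(a,b))$ is the difference of the nonnegative numbers $\beta-\ell(T_0b)$ and $\beta-\ell(T_0a)$. Hence
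\begin{equation}\label{dom}
0\le|\ell(Tc)|\le2\beta+h(c)\quad\text{for all }c\in C.
\end{equation}

{\em Step~2: choice of a branch.} Fix a web in $E$. A countable union of meager sets is meager, so we can choose $n_1,n_2,\ldots$ successively in such a way that all the sets $S^{-1}(T(C\cap A_{n_1\dots n_k}))$ are nonmeager. With the corresponding numbers $\lambda_k$, let
\[
D_k:=2^{-k}\lambda_k\,(C\cap A_{n_1\dots n_k}),\qquad k\ge1.
\]
Each $D_k$ is convex and contains $0$. If $x_k\in D_k$ for all $k$, then both $\sum_kx_k$ and $\sum_k2^kx_k$ converge by the web property. Thus $(2^kx_k)$ is a bounded sequence in $C$, and ideal convexity gives $\sum_kx_k\in C$. In particular,
\[
R_n:=\Big\{\sum_{k\ge n}x_k\;\Big|\;x_k\in D_k\Big\}\subset C\quad\text{for every }n.
\]

{\em Step~3: $h$ is bounded above on some $R_n$.} Otherwise there are $r_n=\sum_{k\ge n}x_{nk}$ with $x_{nk}\in D_k$ and $h(r_n)\ge4^n$ for all $n$. The vector $u_k:=\sum_{n\le k}2^{-n}x_{nk}$ belongs to $D_k$, and it stays in $D_k$ if one of its summands is deleted. Therefore $u:=\sum_ku_k$ exists, and $u-2^{-p}r_p\in C$ for every $p$. By \eqref{dom},
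\[
h(u)=h(u-2^{-p}r_p)+2^{-p}h(r_p)\ge-2\beta+2^p\quad\text{for all }p,
\]
which is impossible. Fix $n$ with $\sup_{R_n}h<\infty$. Then $\ell$ is bounded on $T(R_n)$, again by \eqref{dom}.

{\em Step~4: $S^{-1}(T(R_n))$ contains a ball.} Each set $G_k:=S^{-1}(T(D_k))$ is nonmeager, so its closure contains a ball $z_k+\delta_k\B$ with $\delta_k>0$. Since $G_k$ is convex and contains $0$, we can scale this ball toward $0$ and assume that $\|z_k\|+\delta_k\le2^{-k}$. Put $z:=\sum_{k\ge n}z_k$. Given $y_n\in\delta_n\B$, choose $g_k\in G_k$ for $k\ge n$ recursively so that
\[
y_{k+1}:=z_k+y_k-g_k\in\delta_{k+1}\B.
\]
Then $\sum_{k\ge n}g_k=z+y_n$. Writing $Sg_k=Tx_k$ with $x_k\in D_k$ and using the continuity of $S$ and $T$, we obtain
\[
S(z+y_n)=T\Big(\sum_{k\ge n}x_k\Big)\in T(R_n).
\]
Thus $\ell\circ S$ is bounded on $z+\delta_n\B$, and so it is continuous. \eop

We can now prove the main result. Its standing hypothesis is purely algebraic, and each of the three alternatives supplies the continuity of the multiplier.

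\begin{Theorem}{\bf(exact intersection rule for support functions).}\label{main}
Let $\Om_1,\Om_2$ be convex subsets of an LCTV space $X$ such that $L:=\R^+(\Om_1-\Om_2)$ is a linear subspace. Then \eqref{rule} holds in each of the following cases:

{\bf(i)} $\Om_1-\Om_2$ is a neighborhood of $0$ in $L$, and $\Om_2$ is barrier stable.

{\bf(ii)} One of the two sets is barrier continuous.

{\bf(iii)} $L$ is weakly ultrabornological, and there are countably many webbed sets $W_j$, each contained in $\Om_1$ or in $\Om_2$, that satisfy the spanning condition
\begin{equation}\label{span}
\aff\bigcup_jW_j=\aff(\Om_1\cup\Om_2).
\end{equation}
\end{Theorem}
\pf Since $0\in L$, the sets intersect. The hypotheses and the conclusion are invariant under a common translation, so we assume that $0\in\Om_1\cap\Om_2$. Then $\aff(\Om_1\cup\Om_2)=L$.

Every sum on the right of \eqref{rule} is at least $\alpha:=\sigma_{\Om_1\cap\Om_2}(x^*)$. Hence only the case $\alpha<\infty$ needs a proof. Take $\ell$ from Lemma~\ref{alg}. It suffices to show that $\ell$ is continuous on $L$. Indeed, $\ell|_L$ then extends to some $x_1^*\in X^*$, and with $x_2^*:=x^*-x_1^*$ inequality \eqref{mult} gives $\sigma_{\Om_1}(x_1^*)+\sigma_{\Om_2}(x_2^*)\le\alpha$.

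Taking $v=0$ and then $u=0$ in \eqref{mult}, we get
\begin{equation}\label{bounds}
\ell\le\alpha\ \text{ on }\Om_1,\qquad m:=x^*-\ell\le\alpha\ \text{ on }\Om_2.
\end{equation}

{\bf(i)} If $m$ is continuous, so is $\ell$. If it is not, barrier stability gives $-\ell=m-x^*\in b(\Om_2)$. Then $\ell$ is bounded above on $\Om_1-\Om_2$, and hence it is continuous on $L$.

{\bf(ii)} By \eqref{bounds}, either $\ell$ or $x^*-\ell$ is continuous.

{\bf(iii)} Keep each $W_j$ that lies in $\Om_1$. Replace every other $W_j$, which lies in $\Om_2$, by those of the sets
\[
W_{jk}:=-\{v\in W_j\,|\,\la x^*,v\ra\ge-k\},\qquad k\in\N,
\]
that are nonempty. These sets are webbed, their union is $-W_j$, and $\ell\le\alpha+k$ on $W_{jk}$ by \eqref{bounds}. We now have countably many webbed sets that span $L$, and $\ell$ is bounded above on each. By Lemma~\ref{auto}, $\ell\circ S$ is continuous for every continuous linear operator $S$ from a Banach space into $L$. Since $L$ is weakly ultrabornological, $\ell$ is continuous on $L$. \eop

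Cases (A), (B), and (C) of \cite[Theorem~3.6]{MNRT} are contained in (i), (ii), and (iii), respectively. For the last one, take $W_1=\Om_1$ and $W_2=\Om_2$. The same choice gives the rule for li-convex sets in Fr\'echet spaces under \eqref{ab}, as in \cite[Theorem~2.8.7]{Z}. That theorem also lists conditions of other kinds, such as abstract openness conditions, which we do not claim to subsume. Case (ii) covers the quasi-continuous sets used by Moussaoui and Volle \cite{MoV}, which have nonempty interior in a closed affine subspace of finite codimension. Corollary~\ref{dich} shows that for closed sets in Fr\'echet spaces this interior is not needed.

For closed convex sets, (iii) gives \eqref{rule} in $\mathcal D(U)$ and $\mathcal D'(U)$ whenever $0\in\core(\Om_1-\Om_2)$. It gives \eqref{rule} under \eqref{ab} in the strong dual of any Fr\'echet--Schwartz space, such as the space of tempered distributions, since closed subspaces of these duals are countable inductive limits of Banach spaces \cite{Ko}.

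The usual route to results of this type goes through open mapping theorems for convex relations; see Ursescu \cite{U} and the extensions by Kusraev \cite{K1,K2}. When both sets are themselves webbed, (iii) is close in spirit to that approach. The new feature of (iii) is that \eqref{span} suffices, while the convex relation $x\mapsto\Om_1-x$ on $\Om_2$ may have no regularity at all. This is an improvement already in Hilbert space.

\begin{Example}{\bf(nonclosed sets in Hilbert space).}
{\rm Let $P$ be the positive cone of $\ell^2$, and let $D$ be the kernel of a discontinuous linear functional $\ph$ on $\ell^2$. Since $P$ spans $\ell^2$, Lemma~\ref{auto} shows that $\ph$ takes both signs on $P$. Hence $P-D=\ell^2$. In $X=\ell^2\times\ell^2$ put
\[
\Om_1:=P\times D,\qquad\Om_2:=D\times P.
\]
These sets are unbounded, have empty interior, and are not barrier stable. They are not webbed, and hence not li-convex: otherwise $D$ would be webbed, and Lemma~\ref{auto}, applied to $D$ and one further point, would make $\ph$ continuous. However, $\Om_1-\Om_2=X$, and the closed pieces $P\times\{0\}$ and $\{0\}\times P$ span $X$. So \eqref{rule} holds for this pair and for every pair of larger convex sets.}
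\end{Example}

\begin{Corollary}{\bf(normals to set intersections).}
In each case of Theorem~{\rm\ref{main}}, the normal cones of convex analysis satisfy
\[
N(\bar x;\Om_1\cap\Om_2)=N(\bar x;\Om_1)+N(\bar x;\Om_2)\quad\text{for all }\bar x\in\Om_1\cap\Om_2.
\]
\end{Corollary}
\pf Translate so that $\bar x=0$. The three support functions are then nonnegative, and the normal cones are their zero sets. The claim follows from \eqref{rule}. \eop

\section{Necessity of the Qualification Conditions}

This section shows that the hypotheses of Theorem~\ref{main} are sharp. They cannot be necessary for an individual pair, since \eqref{rule} always holds when $\Om_1=\Om_2$. We therefore fix part of the data and ask when the rule holds for all choices of the rest. The basic obstruction is a dense half-space.

\begin{Lemma}{\bf(dense half-spaces).}\label{half}
Let $m\in X'\setminus X^*$ satisfy $m\le d$ on a convex set $\Om$. Let $x^*\in X^*$ and $c\in\R$ satisfy $c+d<\sigma_\Om(x^*)$. If the set
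\[
H:=\{x\in X\,|\,\la x^*,x\ra-m(x)\le c\}
\]
meets $\Om$, then \eqref{rule} fails for $(H,\Om)$, even with the minimum replaced by an infimum.
\end{Lemma}
\pf The functional $x^*-m$ is discontinuous, so $H$ is dense and $\sigma_H$ is finite only at $0$. The right side of \eqref{rule} is therefore $\sigma_\Om(x^*)$. The left side is at most $c+d$. \eop

\begin{Theorem}{\bf(sets admitting arbitrary partners).}\label{partner}
Let $\Om_2$ be a nonempty convex subset of an LCTV space $X$.

{\bf(i)} Rule \eqref{rule} holds for every convex set $\Om_1$ with $0\in\inte(\Om_1-\Om_2)$ if and only if $\Om_2$ is barrier stable.

{\bf(ii)} Suppose that $\Om_2$ is not a singleton. Then \eqref{rule} holds for every convex set $\Om_1$ with $0\in\core(\Om_1-\Om_2)$ if and only if $\Om_2$ is barrier continuous.
\end{Theorem}
\pf Sufficiency follows from Theorem~\ref{main}. For necessity we take $\Om_1=H$ from Lemma~\ref{half}, with $d:=\sup_{\Om_2}m$.

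{\bf(i)} If $\Om_2$ is not barrier stable, choose $m\in b(\Om_2)\setminus X^*$ and $x^*\in X^*$ such that $x^*-m$ is unbounded below on $\Om_2$. Then $H-\Om_2=X$ for every $c$. Any $c<\sigma_{\Om_2}(x^*)-d$ gives a counterexample.

{\bf(ii)} Let $m\in b(\Om_2)\setminus X^*$, and let $u\ne v$ be points of $\Om_2$. Choose $x^*\in X^*$ with $\la x^*,v-u\ra>d+1-m(u)$, and put $c:=\la x^*,u\ra-m(u)+1$. Then $0\in\core(H-u)$ and $c+d<\la x^*,v\ra$, so the lemma applies. \eop

For closed sets in Fr\'echet spaces, both conditions have a simple geometric meaning.

\begin{Corollary}{\bf(dichotomy in Fr\'echet spaces).}\label{dich}
Let $\Om$ be a nonempty closed convex set, or more generally a webbed set, in a Fr\'echet space $X$. Then $\Om$ is barrier continuous if and only if $\aff\Om$ has finite codimension. It is barrier stable if and only if it is bounded or $\aff\Om$ has finite codimension.
\end{Corollary}
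\pf If the codimension is finite, then $\Om$ and finitely many points span $X$. Lemma~\ref{auto} gives $b(\Om)\subset X^*$, because $X$ is ultrabornological.

Suppose that the codimension is infinite. Choose vectors $e_n$ that are linearly independent modulo $\spn\Om$, and use metrizability to scale them so that $e_n\to0$. There is $m\in X'$ with $m=0$ on $\Om$ and $m(e_n)=1$ for all $n$. Thus $m\in b(\Om)\setminus X^*$. If $\Om$ is barrier stable, then every $x^*\in X^*$ is bounded above on $\Om$, since it agrees there with $m+x^*$. So $\Om$ is weakly bounded and hence bounded. \eop

For instance, the positive cone of any Banach lattice is barrier continuous, although its interior is often empty. Without a regularity assumption the dichotomy is false, and so case (i) of Theorem~\ref{main} is not just a combination of (A) and (ii).

\begin{Example}{\bf(a third kind of barrier stable set).}
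{\rm Let $\ph$ be a discontinuous linear functional on a normed space, and let $\Om:=\{x\,|\,\|x\|^2\le\ph(x)\}$. This set is dense, and $-\ph\in b(\Om)$. So it is neither bounded nor barrier continuous. It has interior points for the norm $\|x\|+|\ph(x)|$, and hence each $m\in b(\Om)$ has the form $y^*-t\ph$ with $y^*\in X^*$. If $m$ is discontinuous, then $t>0$, because $\ph$ is unbounded above on $\Om\cap\B$. Therefore $(m+x^*)(x)\le\|x^*+y^*\|\,\|x\|-t\|x\|^2$ on $\Om$, and $\Om$ is barrier stable.}
\end{Example}

We turn to case (iii). The next theorem says exactly how large two closed pieces must be.

\begin{Theorem}{\bf(sharpness of the spanning condition).}
For nonempty closed convex subsets $W_1,W_2$ of a Fr\'echet space $X$, the following are equivalent:

{\bf(a)} Rule \eqref{rule} holds for all convex sets $\Om_1\supset W_1$ and $\Om_2\supset W_2$ that satisfy \eqref{ab}.

{\bf(b)} The set $\aff(W_1\cup W_2)$ has finite codimension in $X$.
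\end{Theorem}
\pf Under (b), the sets $W_1,W_2$ and finitely many points of $\Om_1\cup\Om_2$ satisfy \eqref{span}. The subspace in \eqref{ab} is Fr\'echet, so Theorem~\ref{main}(iii) gives (a).

If (b) fails, the proof of Corollary~\ref{dich} provides $m\in X'\setminus X^*$ vanishing on $W_1\cup W_2$. Since $W_1$ is closed and differs from $X$, there are $x^*\in X^*\setminus\{0\}$ and $c\in\R$ with $x^*\le c$ on $W_1$. Let $\Om_1:=H$ as in Lemma~\ref{half} and $\Om_2:=\ker m$, so that $\Om_i\supset W_i$. The subspace $\Om_2$ is dense, and hence $x^*$ is unbounded on it in both directions. It follows that $\Om_1-\Om_2=X$ and that Lemma~\ref{half} applies with $d=0$. Thus (a) fails. \eop

The assumption on $L$ is exact as well. Recall that a subspace $L$ of a strict inductive limit of Fr\'echet spaces $X_1\subset X_2\subset\cdots$ is {\em well-located} if every $\ph\in L'$ that is continuous on each $L\cap X_n$ is continuous on $L$.

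\begin{Theorem}{\bf(admissible subspaces).}\label{subsp}
Let $L$ be a linear subspace of $X$.

{\bf(i)} Suppose that $L$ is a webbed space. Then \eqref{rule} holds for all webbed sets with $\R^+(\Om_1-\Om_2)=L$ if and only if $L$ is weakly ultrabornological.

{\bf(ii)} Suppose that $X$ is a strict inductive limit of Fr\'echet spaces $X_n$ and that $L$ is closed. Then \eqref{rule} holds for all closed convex sets with $\R^+(\Om_1-\Om_2)=L$ if and only if $L$ is well-located.
\end{Theorem}
\pf {\bf(i)} Sufficiency is part of Theorem~\ref{main}. Conversely, let a discontinuous $\ph\in L'$ violate Definition~\ref{wub}, and fix a web in $L$. Given a branch $(n_k)$ and points $x_k\in A_{n_1\dots n_k}\cap\ker\ph$, the formula $S(t):=\sum_kt_k\lambda_kx_k$ defines a linear operator $S\colon\ell^1\to L$. It is continuous because $(\lambda_kx_k)$ is bounded. The continuous functional $\ph\circ S$ vanishes on the unit vectors, and so $\sum_k2^{-k}\lambda_kx_k\in\ker\ph$. This shows that the traces of the web form a web in $\ker\ph$.

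Take $\Om_1:=\ker\ph$ and $\Om_2:=\R e$, where $e\in L$ and $\ph(e)=1$. These sets are webbed, $\Om_1-\Om_2=L$, and $\Om_1\cap\Om_2=\{0\}$. Since $\Om_1$ is dense in $L$, each $\sigma_{\Om_i}$ is finite only at functionals that vanish at $e$. So \eqref{rule} fails whenever $\la x^*,e\ra\ne0$.

{\bf(ii)} The spaces $L\cap X_n$ are Fr\'echet, so a well-located $L$ is weakly ultrabornological. As $X$ is webbed, Theorem~\ref{main}(iii) gives sufficiency.

Conversely, let $\ph\in L'$ be discontinuous, but continuous on every $L\cap X_n$. Choose $e\in L$ with $\ph(e)=1$. After dropping finitely many steps we have $e\in X_1$. Since $X$ induces the original topology on $X_n$, there are $y_n^*\in X^*$ that agree with $\ph$ on $L\cap X_n$. Consider the closed convex sets
\[
\Om_1:=\{x\in L\,|\,\la y_n^*,x\ra\le1/n\text{ for all }n\},\qquad\Om_2:=\R e.
\]
For $x\in L$ we have $\la y_n^*,x\ra=\ph(x)$ for all large $n$. Hence $x-te\in\Om_1$ for large $t$, and $\Om_1-\Om_2=L$. Also $\Om_1\cap\Om_2=\{te\,|\,t\le0\}$, so that $\sigma_{\Om_1\cap\Om_2}(y_1^*)=0$. Rule \eqref{rule} would give $x_1^*\in X^*$ with $x_1^*\le0$ on $\Om_1$ and $\la x_1^*,e\ra=1$. If $\ph(x)=0$, then $\pm tx\in\Om_1$ for small $t>0$, and thus $\la x_1^*,x\ra=0$. This forces $x_1^*=\ph$ on $L$, a contradiction. \eop

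Closed subspaces of $\mathcal D(U)$ need not be well-located. An example is the range of $P(-D)$ when $U$ is $P$-convex but not strongly $P$-convex; cf.\ \cite{KR}. For closed convex subsets of such a space $\mathcal D(U)$, the core condition is therefore sufficient for \eqref{rule}, whereas \eqref{ab} is not.

\section{Conjugate and Subdifferential Sum Rules}

We now apply Theorem~\ref{main} to functions, using the epigraphical construction of \cite[Theorem~4.2]{MNRT}. Lower semicontinuity is replaced by upper bounds on spanning pieces of the domains. As usual, $f^*(x^*):=\sup_x\{\la x^*,x\ra-f(x)\}$.

\begin{Theorem}{\bf(sum rules without lower semicontinuity).}\label{sum}
Let $f,g\colon X\to(-\infty,\infty]$ be proper convex functions such that $L:=\R^+(\dom f-\dom g)$ is a weakly ultrabornological subspace. Suppose that there are countably many webbed sets $W_j$, on each of which $f$ or $g$ is bounded above, with $\aff\bigcup_jW_j=\aff(\dom f\cup\dom g)$. Then
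\begin{equation}\label{conj}
(f+g)^*(x^*)=\min\big\{f^*(x_1^*)+g^*(x_2^*)\;\big|\;x_1^*+x_2^*=x^*\big\}\quad\text{for all }x^*\in X^*,
\end{equation}
and $\partial(f+g)(x)=\partial f(x)+\partial g(x)$ for all $x\in\dom f\cap\dom g$.
\end{Theorem}
\pf Consider the following convex subsets of $X\times\R^2$:
\begin{equation}\label{epis}
\Om_1:=\{(x,s,t)\,|\,s\ge f(x)\},\qquad\Om_2:=\{(x,s,t)\,|\,t\ge g(x)\}.
\end{equation}
Then $\R^+(\Om_1-\Om_2)=L\times\R^2$ is weakly ultrabornological. If $f\le c_j$ on $W_j$, take the piece $W_j\times[c_j,\infty)\times\R\subset\Om_1$. If $g\le c_j$ on $W_j$, take $W_j\times\R\times[c_j,\infty)\subset\Om_2$. These pieces are webbed and satisfy \eqref{span}, so \eqref{rule} holds for the sets \eqref{epis}.

We have $(f+g)^*(x^*)=\sigma_{\Om_1\cap\Om_2}(x^*,-1,-1)$. A decomposition of $(x^*,-1,-1)$ with finite support values must have the form $(x_1^*,-1,0)+(x_2^*,0,-1)$, and these values are $f^*(x_1^*)$ and $g^*(x_2^*)$. This proves \eqref{conj}.

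If $x^*\in\partial(f+g)(x)$, a minimizing pair in \eqref{conj} turns the Fenchel--Young inequalities for $f$ and $g$ at $x$ into equalities. Hence $x_1^*\in\partial f(x)$ and $x_2^*\in\partial g(x)$. The reverse inclusion is immediate. \eop

For lower semicontinuous functions on a webbed space, the nonempty sublevel sets at integer levels can serve as the pieces $W_j$.

\section{Intersection Rules in Incomplete Normed Spaces}

Attouch and Br\'ezis \cite{AB} remark that their theorem fails in general in incomplete normed spaces, and \cite{W} gives an example. The Bishop--Phelps theorem fails in {\em every} incomplete separable normed space, by a result of Fonf \cite{F}. We show that the Attouch--Br\'ezis theorem behaves differently. The construction is a diagonalization of the classical Bernstein type and needs no axioms beyond ZFC. We use the standard fact that an infinite-dimensional separable Banach space has dimension $\mathfrak c$.

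\begin{Lemma}{\bf(large subspaces with few decompositions).}\label{bern}
Let $E$ be an infinite-dimensional separable Banach space, and let $F_0\subset E$ be a finite-dimensional subspace. There is a subspace $X\ne E$ containing $F_0$ with the following properties:

{\bf(a)} $X$ meets every $G_\delta$ subset of $E$ whose span has dimension $\mathfrak c$. In particular, $X$ is dense.

{\bf(b)} If $M,N$ are closed infinite-dimensional subspaces of $E$ with $\dim(M\cap N)<\infty$, then $X\cap(M+N)\not\subset(X\cap M)+(X\cap N)$.
\end{Lemma}
\pf There are $\mathfrak c$ sets as in (a) and at most $\mathfrak c$ pairs as in (b). List them all in a transfinite sequence of length $\mathfrak c$. We build disjoint sets $P,Q\subset E$ with linearly independent union, adding finitely many vectors at each step. Initially $P$ is a basis of $F_0$, and $Q$ consists of one vector outside $F_0$. Before any step, the span $V$ of the vectors already chosen has dimension less than $\mathfrak c$.

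At a step assigned to a set $G$, add a point of $G\setminus V$ to $P$. At a step assigned to a pair $(M,N)$, first add finitely many vectors to $Q$, keeping independence, so that the enlarged span $V$ contains $M\cap N$. Then choose $u\in M\setminus V$ and $v\in N\setminus(V+\R u)$. Add $u+v$ to $P$ and $u$ to $Q$.

At the end let $X:=\spn P$. Then (a) holds, and $X\ne E$ because $Q\ne\emptyset$. To check (b), take $u$, $v$, and $V$ from the step assigned to $(M,N)$, so that $u+v\in X\cap(M+N)$. Suppose that $u+v=a+b$ with $a\in X\cap M$ and $b\in X\cap N$. Then $u-a\in M\cap N\subset V$, and so $u\in X+V$. But $X+V$ is spanned by elements of $P\cup Q$ other than $u$, a contradiction. \eop

\begin{Theorem}{\bf(the Attouch--Br\'ezis theorem without completeness).}\label{incomp}
Every infinite-dimensional separable Banach space has a proper dense subspace $X$ with the following properties:

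{\bf(i)} Rule \eqref{rule} holds for all closed convex subsets of the normed space $X$ that satisfy \eqref{ab}.

{\bf(ii)} Formula \eqref{conj} holds for all proper lower semicontinuous convex functions $f,g$ on $X$ such that $\R^+(\dom f-\dom g)$ is a closed subspace of $X$.
\end{Theorem}
\pf We first show that (i) holds for every subspace $X\subset E$ given by Lemma~\ref{bern}. Identify $X^*$ with $E^*$. Let $\Om_1,\Om_2$ be closed convex subsets of $X$ satisfying \eqref{ab}, translated so that $0\in\Om_1\cap\Om_2$. Put $L:=\R^+(\Om_1-\Om_2)$. Let $Y,C_1,C_2$ be the closures in $E$ of $L,\Om_1,\Om_2$, and let $C:=C_1\cap C_2$. Then
\[
L=X\cap Y,\qquad C_1\cup C_2\subset Y,\qquad\Om_1\cap\Om_2=X\cap C.
\]

{\em Step~1: $\R^+(C_1-C_2)=Y$.} This is clear if $\dim Y<\infty$, so assume otherwise. The convex set $K:=(C_1\cap\B)-(C_2\cap\B)$ satisfies $L\subset\bigcup_nnK$. If $\overline K$ were nowhere dense in $Y$, then $G:=Y\setminus\bigcup_nn\overline K$ would be a dense $G_\delta$ subset of $Y$ disjoint from $X$. Baire's theorem gives $G-G=Y$, which contradicts (a). Thus $\overline K$ has an interior point $y$ relative to $Y$, and by density we can take $y\in L$. Since $-ty\in K$ for some $t>0$, we get $\delta\B\cap Y\subset\overline K$ for some $\delta>0$.

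By successive approximation, every point of $(\delta/2)\B\cap Y$ has the form $\sum_{k\ge1}2^{-k}y_k$ with $y_k\in K$. Such a sum lies in $K$, because the sets $C_i\cap\B$ are bounded, convex, and complete. This proves the claim.

Consequently, \eqref{rule} holds for $C_1,C_2$ in the Banach space $E$. Since $\sigma_{\Om_i}=\sigma_{C_i}$, it remains to prove that $X\cap C$ is dense in $C$.

{\em Step~2: the case $\dim\spn C=\infty$.} Let $x\in C$ and $\varepsilon>0$. The bounded closed convex set $G:=C\cap(x+\varepsilon\B)$ has the same span as $C$, so it contains a linearly independent sequence $(g_k)$. The operator $t\mapsto\sum_kt_kg_k$ maps $\ell^1$ into $\spn G$. Its range is linearly isomorphic to an infinite-dimensional Banach quotient of $\ell^1$, and so it has dimension $\mathfrak c$. By (a), $X$ meets $G$.

{\em Step~3: the case $\dim\spn C<\infty$.} Let $M_i$ be the closed span of $C_i$ in $E$. We claim that $M_1\cap M_2\subset\spn C$. Let $x^*\in E^*$ vanish on $C$. Rule \eqref{rule} for $C_1,C_2$ gives $x^*=x_1^*+x_2^*$ with $x_i^*\le0$ on $C_i$. Both summands then vanish on $C$. Given $u\in C_1$, use Step~1 to write $-u=t(u'-v')$ with $t>0$, $u'\in C_1$, and $v'\in C_2$. Then
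\[
\frac{u+tu'}{1+t}=\frac{tv'}{1+t}\in C.
\]
The nonpositive numbers $\la x_1^*,u\ra$ and $t\la x_1^*,u'\ra$ therefore have sum zero, and $\la x_1^*,u\ra=0$. So $x_1^*$ vanishes on $M_1$, and by symmetry $x_2^*$ vanishes on $M_2$. Hence $x^*$ vanishes on $M_1\cap M_2$, and the claim follows from the Hahn--Banach theorem.

Thus $\dim(M_1\cap M_2)<\infty$, while
\[
X\cap(M_1+M_2)\subset X\cap Y=L\subset(X\cap M_1)+(X\cap M_2).
\]
By (b), some $M_i$ is finite-dimensional. Then $\spn\Om_i$ is closed in $E$, so $C\subset C_i\subset\spn\Om_i\subset X$. This completes the proof of (i) for the subspaces of Lemma~\ref{bern}.

Now let $E$ be the space in the statement, and apply the lemma to $E\times\R^2$ with $F_0=\{0\}\times\R^2$. The resulting subspace has the form $X\times\R^2$, with $X$ proper and dense in $E$, and it has property (i). Applying this property to the sets $\Om_i\times\{0\}$ gives (i) for $X$. Applying it to the closed sets \eqref{epis} gives (ii), as in the proof of Theorem~\ref{sum}. \eop

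In particular, the Attouch--Br\'ezis theorem holds in some incomplete inner product spaces. The last example shows that this is not simply a matter of the subspace being large.

\begin{Example}{\bf(dense hyperplanes of Hilbert space).}
{\rm Let $X=\ker\ph$, where $\ph$ is a discontinuous linear functional on $\ell^2$, and let $\ph(e)=1$. Since $\ph$ is discontinuous on every closed subspace of finite codimension, there is an orthonormal sequence $(u_n)$ in $e^\perp$ with $|\ph(u_n)|\ge n$. Let $N_1$ be the closed span of the vectors $u_{2n}$, and let $N_2$ be its orthogonal complement in $e^\perp$. The subspaces $\Om_i:=X\cap(N_i+\R e)$ are closed in $X$ and satisfy $\Om_1-\Om_2=X$ and $\Om_1\cap\Om_2=\{0\}$. Each $\Om_i$ is dense in $N_i+\R e$, so $\sigma_{\Om_i}$ is finite only at functionals that vanish at $e$. Hence \eqref{rule} fails in every dense hyperplane of $\ell^2$.}
\end{Example}

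We do not know an intrinsic description of all the normed spaces that have the properties in Theorem~\ref{incomp}.

\end{document}
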